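# An Iterated-Logarithm Law for the Safety of Constrained Model-Based Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe model-based policy search relies on a learned model to predict how an update will change the expected cost. The theory behind Constrained Model-Based Policy Optimization (CMBPO) bounds the model's share of the prediction error by the product of a maximal policy divergence and a maximal model error. The algorithm instead limits two *expected* Kullback-Leibler (KL) divergences. We determine what these limits guarantee, up to a universal constant. If $d_+$ is the larger limit and $d_-$ the smaller, the worst-case error has order $d_+\gamma^{\log^*(d_+/d_-)}/(1-\gamma)^2$, where $\log^*$ is the iterated logarithm. The error therefore vanishes as the model improves, but too slowly to be of use. The same law governs every estimator that uses real on-policy data, so the sample complexity of evaluating one trust-region step is a tower of exponentials. No finite-valued $f$-divergence trust region gives a polynomial rate. We then show that measuring the same two divergences on two further state distributions restores a product bound that is optimal up to a factor of 8. Neither measurement runs the new policy on the real system.

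## I. INTRODUCTION

A safe learning agent must judge a policy update before executing it. A dynamics model makes this judgment cheap, and what it has to predict is the *change* in cost. If the old and new policies are similar, much of the model's error should affect both alike and cancel.

Zanger, Daaboul and Zöllner [1] made this cancellation precise. In their performance boundary, the model error appears only multiplied by the policy divergence, so a more accurate model permits a larger safe step. Both factors are maxima over all states. To obtain an algorithm, they replace them by KL divergences averaged over model rollouts of the current policy, and they limit each average separately. They present this step as an approximation.

This work asks how much of the product survives that step. At a fixed trust region, how accurate must the model be to make the update safe? Our contributions are:

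1. matching bounds on the worst-case error, with a lower bound that the exact solution of the CMBPO problem incurs as a constraint violation;
2. matching minimax bounds for estimating the cost change from real data;
3. the corresponding rate for every $f$-divergence trust region;
4. a modified set of constraints under which the product bound holds for expected divergences.

The results are theoretical. We illustrate them on small environments in which every quantity has a closed form.

## II. RELATED WORK

Trust-region guarantees go back to Kakade and Langford [2] and Schulman et al. [3], and Achiam et al. [4] extend them to cost constraints. For learned models, Luo et al. [5] and Janner et al. [6] bound the error in a policy's return by an expected model error plus a policy-shift term. With Pinsker's inequality, such arguments give errors of order $(\sqrt{d_\pi}+\sqrt{d_m})/(1-\gamma)^2$ for KL limits $d_\pi$ and $d_m$, and this does not vanish with $d_m$. Lobel and Parr [7] give a tight simulation lemma under uniform model error.

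Product bounds in terms of maximal divergences appear in [1] and in Xu et al. [8]. Ariq and Ahmad [9] bound the error in a predicted return difference using the true occupancies of both policies. Dann et al. [10] transfer model error between policies under a coverage assumption. Our bounds use no maxima, no coverage constant and no real rollouts of the new policy.

KL constraints are known to control rare events poorly. Huang et al. [11] use this to motivate $\chi^2$ regularization, and Chatterjee and Diaconis [12] relate the sample size of importance sampling to the exponential of the KL divergence. Closest to our mechanism is Russo [13, Lemma 4.6]: in a single state, a fixed KL budget can raise an action's probability from $\delta$ to order $1/\ln(1/\delta)$, and a $\chi^2$ budget only to order $\sqrt\delta$. We show that this effect iterates when the budget is averaged under the old policy. To our knowledge, the resulting rates are new.

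## III. PRELIMINARIES

We use the notation of [1]. A finite constrained Markov decision process (CMDP) has dynamics $P$, start distribution $\mu$, discount $\gamma$, reward $r$, cost $c(s,a,s')\in[0,1]$ and cost limit $d_c$. A model replaces $P$ by $P_m$, and a subscript $m$ marks quantities computed under it. For stationary policies $\pi$ and $\pi'$, let $J_c(\pi)$ be the expected discounted cost, $d^\pi$ the normalized discounted state distribution, and $\Delta J_c=J_c(\pi')-J_c(\pi)$.

The relative performance term is $L^\pi_m(\pi')=\mathbb E_{s\sim d_m^\pi,\,a\sim\pi'}[A^\pi_m(s,a)]$, where $A^\pi_m$ is the model advantage. Its counterpart for costs is $L^\pi_{m,c}$. The boundary of [1] reads

$$
\Big|\Delta J_c-\frac{L^\pi_{m,c}(\pi')}{1-\gamma}\Big|\le\frac{4\delta^{\max}}{(1-\gamma)^2}\Big(\gamma\,\epsilon_\pi^2+(1+\gamma)\,\epsilon_\pi\epsilon_m\Big).\tag{1}
$$

Here $\epsilon_\pi$ and $\epsilon_m$ are the maximal total variation distances between the policies and between the dynamics, and $\delta^{\max}$ is a maximal temporal-difference residual.

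We consider four expected divergences:

$$
\begin{aligned}
D_\pi&=\mathbb E_{s\sim d_m^{\pi}}[D_{KL}(\pi'\|\pi)], &\quad D_m&=\mathbb E_{s\sim d_m^{\pi},\,a\sim\pi}[D_{KL}(P\|P_m)],\\
D'_\pi&=\mathbb E_{s\sim d^{\pi}}[D_{KL}(\pi'\|\pi)], &\quad D'_m&=\mathbb E_{s\sim d_m^{\pi'},\,a\sim\pi'}[D_{KL}(P\|P_m)].
\end{aligned}\tag{2}
$$

CMBPO uses the first two. Its update problem is

$$
\begin{aligned}
\text{maximize}_{\pi'}\quad&L_m^\pi(\pi')\\
\text{subject to}\quad&J_c(\pi)+\frac{L^\pi_{m,c}(\pi')}{1-\gamma}\le d_c,\qquad D_\pi\le d_\pi,\qquad D_m\le d_m .
\end{aligned}\tag{3}
$$

We grant the algorithm exact knowledge of every term in (3). Its cost prediction then has two errors. One is the linearization of the model's cost change $\Delta J_{m,c}=J_{m,c}(\pi')-J_{m,c}(\pi)$, which can be removed by rolling out $\pi'$ in the model. The other is the *model-induced error*

$$
G=\Delta J_c-\Delta J_{m,c},\tag{4}
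$$

which simulation cannot remove. Its worst case is

$$
W(d_\pi,d_m)=\sup\big\{|G| : D_\pi\le d_\pi,\ D_m\le d_m\big\},\tag{5}
$$

taken over all finite CMDPs, models and policy pairs with discount $\gamma$.

Finally, let $\theta_0=1$ and $\theta_{j+1}=e^{\theta_j}$, and define $\log^*z=\min\{n\ge1:\theta_n\ge z\}$. For scale, $\theta_2\approx15.15$, $\theta_3\approx3.8\cdot10^6$ and $\theta_4>10^{10^6}$.

## IV. CONSTRAINED POLICY OPTIMIZATION UNDER EXPECTED DIVERGENCES

### A. Performance Boundaries Under Expected Model Error

The product in (1) suggests that $W$ has order $\sqrt{d_\pi d_m}/(1-\gamma)^2$. This holds only when the two limits are comparable.

**Boundary 4.1.** *Let $\gamma\in[\frac12,1)$ and $0<d_\pi,d_m\le1-\gamma$. Put $d_+=\max(d_\pi,d_m)$, $d_-=\min(d_\pi,d_m)$ and $n=\log^*(d_+/d_-)$. Then*

$$
\frac{\gamma^{n}}{10}\,\frac{d_+}{(1-\gamma)^2}\ \le\ W(d_\pi,d_m)\ \le\ 8\gamma^{n-3}\,\frac{d_+}{(1-\gamma)^2}.\tag{6}
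$$

*Moreover, there is an instance with at most $n+4$ states and two actions in which $\pi$ is safe, and the unique solution of (3) exceeds $d_c$ by at least the left-hand side of (6).*

*Proof.* See Appendix A for the upper bound and Appendix B for the lower bound.

*a) Implications of Boundary 4.1:* The two sides differ by the factor $80\gamma^{-3}\le640$. The assumption $d_\pm\le1-\gamma$ says that each divergence totals at most one over an effective horizon.

The rate has a simple cause. Suppose that $\pi'$ reaches some state $z$ times as often as $\pi$ does. The constraint charges a deviation there at only $1/z$ of its weight under $\pi'$, so the next action can multiply the ratio by an exponential in $z$. After about $\log^*(d_\pi/d_m)$ steps, $\pi'$ is in a region that $D_m$ barely weights. The model can be wrong there, and only the discount over those few steps reduces the damage.

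The law is symmetric. Shrinking the trust region at a fixed model error is just as ineffective, because the true dynamics can lead to states at which $D_\pi$ barely constrains the policy.

One might hope to do better by using real data in another way. The next result rules this out.

**Boundary 4.2.** *Let $\gamma\in[\frac12,1)$, $0<d_\pi\le1-\gamma$, $N\ge(1-\gamma)/d_\pi$ and $n=\log^*\big(Nd_\pi/(1-\gamma)\big)$. Consider estimators $\widehat\Delta$, possibly randomized, that know $\mu,c,\pi,\pi'$ and observe $N$ independent infinite trajectories of $\pi$ under $P$. Then*

$$
\frac{\gamma^{n}}{14}\,\frac{d_\pi}{(1-\gamma)^2}\ \le\ \inf_{\widehat\Delta}\ \sup_{D'_\pi\le d_\pi}\mathbb E\big|\widehat\Delta-\Delta J_c\big|\ \le\ 8\gamma^{n-3}\,\frac{d_\pi}{(1-\gamma)^2},\tag{7}
$$

*where the supremum is over finite CMDPs and policy pairs.*

*Proof.* See Appendices A and B.

*b) Implications of Boundary 4.2:* To reach error $\varepsilon d_\pi/(1-\gamma)^2$ for small $\varepsilon$, it is necessary and sufficient that $Nd_\pi/(1-\gamma)$ be a tower of exponentials of height $(\ln(1/\varepsilon)\pm O(1))/\ln(1/\gamma)$. This holds for model-based and model-free methods alike.

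Changing the divergence helps little. Let $f:(0,\infty)\to[0,\infty)$ be convex with $f(1)=0$, and let $D_f(p'\|p)=\sum p\,f(p'/p)$, with the usual limiting conventions at zero. Define $W_f$ as in (5), with $\mathbb E_{s\sim d^\pi_m}[D_f(\pi'\|\pi)]\le d_\pi$ as the policy constraint. Put $\psi(R)=f(R)/R$ for $R\ge1$. This function is continuous. It is nondecreasing because both $f(R)/(R-1)$ and $(R-1)/R$ are nonnegative and nondecreasing.

**Boundary 4.3.** *Fix $\gamma\in(0,1)$ and $d_\pi>0$. If $\psi$ is bounded, then $\inf_{d_m>0}W_f(d_\pi,d_m)>0$. Otherwise, set $y_0=1$ and $y_{j+1}=y_jR_j$, where $R_j>1$ is the smallest solution of $\psi(R_j)=\gamma^{-j}y_j$. Let $n_f=\min\{j:y_j\ge1/d_m\}$. Then, as $d_m\to0$,*

$$
W_f(d_\pi,d_m)=\gamma^{(1+o(1))\,n_f}\qquad\text{and}\qquad n_f=o\big(\ln(1/d_m)\big).\tag{8}
$$

*In particular, no such $f$ gives $W_f=O(d_m^{\,\beta})$ for any $\beta>0$.*

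*Proof.* See Appendices A and B.

*c) Implications of Boundary 4.3:* Total variation, squared Hellinger distance and the direction $D_{KL}(\pi\|\pi')$ used in [3] all have bounded $\psi$. For them the error does not vanish.

For $\chi^2$, we have $\psi(R)=R-2+1/R$, so $\gamma^{-j}y_j\le R_j\le3\gamma^{-j}y_j$ and $\ln y_j=\Theta(2^j)$. Hence

$$
W_{\chi^2}=\big(\ln(1/d_m)\big)^{-\log_2(1/\gamma)+o(1)}.
$$

At $\gamma=0.97$, the exponent is about $-0.044$.

### B. Practical Algorithm

The product can be recovered by changing where the divergences are measured.

**Boundary 4.4.** *For every $\gamma\in(0,1)$, if $D_\pi$ and $D_m$ are finite, then*

$$
|G|\le\frac{2}{(1-\gamma)^2}\Big(\sqrt{D_\pi D'_m}+\sqrt{D'_\pi D_m}\Big).\tag{9}
$$

*The term $\sqrt{D'_\pi D_m}$ may be replaced by $D_m+\sqrt{D_\pi D_m}$. Under the four limits $D_\pi,D'_\pi\le d_\pi$ and $D_m,D'_m\le d_m$, with $d_\pi,d_m\le1-\gamma$, the worst case of $|G|$ lies between $\frac12$ and $4$ times $\sqrt{d_\pi d_m}/(1-\gamma)^2$.*

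*Proof.* See Appendices A and B.

Compared with the mixed term of (1) after Pinsker's inequality, (9) has averages in place of maxima. It also drops the factor $\delta^{\max}$, which can have order $1/(1-\gamma)$.

*a) Policy Acceptance:* Given a candidate $\pi'$, roll it out in the model to obtain $\Delta J_{m,c}$ and $D'_m$. Evaluate $D'_\pi$ on real states visited by $\pi$. Accept the candidate if

$$
J_c(\pi)+\Delta J_{m,c}+\frac{2}{(1-\gamma)^2}\Big(\sqrt{D_\pi D'_m}+\sqrt{D'_\pi D_m}\Big)\le d_c.\tag{10}
$$

By (9), every accepted policy is safe. This is consistent with Boundary 4.2, since the test may reject policies inside the trust region.

When $d_m\le d_\pi$, one extra constraint suffices. Adding $D'_m\le d_m$ to (3) gives $|G|\le6\sqrt{d_\pi d_m}/(1-\gamma)^2$ by the second form of Boundary 4.4.

*b) Model Uncertainty:* The test remains valid with any pointwise upper bound on $D_{KL}(P\|P_m)$. For example, let $P_m$ be the uniform mixture of an ensemble $P_1,\dots,P_M$, and suppose that each $P(\cdot|s,a)$ lies in the convex hull of the ensemble's predictions. Convexity gives

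$$
D_{KL}(P\|P_m)\le\max_i\frac1M\sum_jD_{KL}(P_i\|P_j)\le(M-1)D^E_{KL},
$$

where $D^E_{KL}$ is the average pairwise disagreement used in [1].

## V. EVALUATION ON LADDER ENVIRONMENTS

### A. Setup

The lower bounds come from two environments, specified in Appendix B. In the *policy ladder*, the old policy climbs each rung with rapidly decreasing probability, while the new policy always climbs. The model is wrong only about the last step. In the *dynamics ladder*, the true system always climbs, the model rarely does, and the policies differ only at the top.

*a) Comparative Evaluation:* Table I evaluates our bounds at the cost discount $\gamma=0.97$ and the KL limit $d_\pi=0.01$ reported in [1].

| Model limit $d_m$ | $n$ | Violation by the solution of (3) on the policy ladder | Worst-case $\lvert G\rvert$ under all four limits |
|---|---|---|---|
| $10^{-6}$ | 3 | $\ge1.01$ | $\le0.45$ |
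| $10^{-10}$ | 4 | $\ge0.98$ | $\le4.5\cdot10^{-3}$ |
| $10^{-100}$ | 4 | $\ge0.98$ | $\le4.5\cdot10^{-48}$ |

*TABLE I: Values of Boundaries 4.1 and 4.4. Halving the third column takes 23 further exponentiations of $d_\pi/d_m$.*

*b) Ablation on the Two Additional Limits:* The policy ladder has $D'_\pi=D_\pi$, and the dynamics ladder has $D'_m=D_m$. The lower bound in (6) therefore returns if the limit on $D'_m$ is dropped when $d_m\le d_\pi$, or if the limit on $D'_\pi$ is dropped when $d_\pi\le d_m$.

*c) Ablation on Sample Mixing and Adaptive Rollouts:* The mixing rule of [1] adds real samples in order to meet the limit $d_m$. The ladders meet it without any.

The rollout rule of [1] stops a trajectory when its cumulative model KL exceeds a limit $d_H$. For $d_H\le1$, change the last true transition of the policy ladder so that it is harmful with probability $(1+\sqrt{d_H})/2$, where the model predicts $1/2$. No trajectory then accumulates more than $d_H$, so the rule never applies. The violation is multiplied by $\sqrt{d_H}$ and keeps its dependence on $d_m$.

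These are worst-case statements, and they do not show that such violations occur on the locomotion tasks of [1]. The test (10) assumes exact expectations and a valid bound on the model error. An implementation must also account for sampling error.

## VI. CONCLUSION

We have determined the model-induced error permitted by the two divergence limits of CMBPO. It is governed by the larger limit, and the smaller one enters only through an iterated logarithm. Neither a different estimator nor a different $f$-divergence gives a polynomial rate. The product bound returns once the model error is also measured under the new policy and the policy divergence is also measured under the true dynamics. It remains open which smoothness assumptions on the dynamics would make the original two limits sufficient.

## APPENDIX A

### A. Proof of the Upper Bounds

We factor a trajectory's likelihood into a policy part and a dynamics part, as in the rectangle property of communication protocols [14]. Lemma 1 is a variant of the subadditivity of squared Hellinger distance [15], [16], which implies it up to constants. We prove it directly. The estimator for Boundary 4.2 is a form of truncated importance sampling [17]. The iterated logarithm comes from Lemma 2.

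#### 1) Preliminaries

Let $T$ be independent of the trajectory, with $\Pr(T=t)=(1-\gamma)\gamma^t$. An *episode* is $(s_0,a_0,\dots,s_T,a_T,s_{T+1})$, and its last cost is $C=c(s_T,a_T,s_{T+1})\in[0,1]$. For any policy and dynamics, with cost $J_c$ and state distribution $d$, and for any function $g$,

$$
\mathbb E[C]=(1-\gamma)J_c,\qquad \mathbb E\sum_{t\le T}g(s_t)=\frac{\mathbb E_{s\sim d}[g(s)]}{1-\gamma}.\tag{11}
$$

A policy and dynamics together define a kernel $K(a,s'|s)$. Let $K,K'$ be two such kernels, with $K'(\cdot|s)\ll K(\cdot|s)$ at every state reachable under $K$. Denote their episode laws by $\mathbb P,\mathbb Q$, and take expectations under $\mathbb P$. Put

$$
\ell_t=\frac{K'(a_t,s_{t+1}|s_t)}{K(a_t,s_{t+1}|s_t)}\ \text{ for }t\le T,\qquad \ell_t=1\ \text{ for }t>T,\qquad Z_t=\prod_{i<t}\ell_i .
$$

Let $\mathcal F_t$ record the episode up to $s_t$ and whether $T\ge t$. Then $\mathbb E[\ell_t|\mathcal F_t]=1$, the variable $Z_t$ is the density of $\mathbb Q$ on $\mathcal F_t$, and $Z_\infty=d\mathbb Q/d\mathbb P$. By (11),

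$$
\kappa_f:=\mathbb E\sum_{t\ge0}f(\ell_t)=\frac{\mathbb E_{s\sim d}[D_f(K'\|K)]}{1-\gamma},\tag{12}
$$

where $d$ is the state distribution of $K$. The KL divergence corresponds to $h(\ell)=\ell\ln\ell-\ell+1$. We call $\kappa=\kappa_h$ the *budget* of $Z$. Define also

$$
\phi_+(z)=\frac{(z-1)_+^2}{z},\qquad\phi_-(z)=(1-z)_+^2,\qquad F(x)=\mathbb Q\Big(\sup_tZ_t>x\Big),
$$

with $\phi_+(0)=0$.

**Lemma 1.** *For every stopping time $\tau\le\infty$ and either sign, $\mathbb E\,\phi_\pm(Z_\tau)\le2\kappa$.*

*Proof.* Both functions are continuously differentiable. We first show that for all $z,\ell\ge0$,

$$
B:=\phi(z\ell)-\phi(z)-z\phi'(z)(\ell-1)\le2h(\ell).\tag{13}
$$

Since $h''(\ell)=1/\ell$, Taylor's theorem gives $2h(\ell)\ge(\ell-1)^2/\max(1,\ell)\ge\phi_\pm(\ell)$.

For $\phi=\phi_-$, there are two cases.

- If $z\ge1$, then $B=\phi_-(z\ell)\le\phi_-(\ell)$.
- If $z<1$, then $B$ and $\partial_\ell B$ vanish at $\ell=1$. Almost everywhere, $\partial_\ell^2B=2z^2\mathbf 1\{z\ell<1\}\le2/\ell=2h''(\ell)$. Integrating twice gives (13).

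For $\phi=\phi_+$, there are three cases.

- If $z\le1$, then $B=\phi_+(z\ell)\le\phi_+(\ell)$.
- If $z>1$ and $z\ell\ge1$, then $B=(\ell-1)^2/(z\ell)\le(\ell-1)^2/\max(1,\ell)$.
- If $z>1$ and $z\ell<1$, then $B=2-(2-\ell)/z-\ell z\le2-2\sqrt{\ell(2-\ell)}$. It suffices to show $\sqrt{\ell(2-\ell)}\ge\ell(1-\ln\ell)$. This is trivial at $\ell=0$. For $\ell=e^{-y}$ with $y\geq0$, it is the inequality $2e^y-1\ge(1+y)^2$.

Apply (13) with $z=Z_t$ and $\ell=\ell_t$ on the event $\{\tau>t\}$. The linear term has conditional mean zero. Summing over steps gives $\mathbb E\,\phi(Z_{\tau\wedge t})\le2\kappa$ for every $t$, and Fatou's lemma finishes the proof. ∎

**Lemma 2.** *For $x\ge1$ and $R>1$ with $\psi(R)>0$,*

$$
F(xR)\le\gamma F(x)+\frac{\kappa_f\,x}{\psi(R)}.
$$

*Proof.* Let $\tau\ge1$ be the first $t$ with $Z_t>x$. If $\sup_tZ_t>xR$, then $\tau<\infty$, and either the episode takes a further step ($T\ge\tau$) or $Z_\tau>xR$.

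The event $\{\tau=t\}$ requires $T\ge t-1$ and otherwise depends only on the first $t$ transitions. Hence $\mathbb Q(\tau=t,\,T\ge t)=\gamma\,\mathbb Q(\tau=t)$. The first alternative therefore has probability $\gamma F(x)$.

In the second alternative, $t=\tau-1$ satisfies $Z_t\le x$ and $\ell_t>R$. For $\ell>R$, monotonicity of $\psi$ gives $\ell\le f(\ell)/\psi(R)$. Thus

$$
\sum_t\mathbb Q(Z_t\le x,\ \ell_t>R)=\sum_t\mathbb E[Z_t\ell_t;\ Z_t\le x,\ \ell_t>R]\le\frac{x\,\kappa_f}{\psi(R)}.\qquad∎
$$

**Lemma 3.** *Let $\gamma\ge\frac12$ and $x_j=\sqrt{\theta_j}$. For $j\ge2$, we have $x_{j+1}\ge100x_j$ and $F(x_j)\le6\kappa\gamma^{j-2}$.*

*Proof.* Since $x_2>3.89$, we have $\phi_+(z)\ge0.55z$ for $z>x_2$. Lemma 1, applied at the first time $\tau$ with $Z_\tau>x_2$, gives

$$
F(x_2)=\mathbb E[Z_\tau;\ \tau<\infty]\le2\kappa/0.55\le3.7\kappa .
$$

Let $j\ge2$ and $R=x_{j+1}/x_j$. Because $e^y\ge2y+4$ for $y\ge e$,

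$$
\frac{h(R)}{R}\ge\ln R-1=\frac{\theta_j-\theta_{j-1}-2}{2}\ge\frac{\theta_j}{4}.
$$

In particular, $R\ge e^{1+\theta_2/4}>100$. Lemma 2 now gives $F(x_{j+1})\le\gamma F(x_j)+4\kappa/x_j$. Dividing by $\gamma^{j-1}$ and summing yields

$$
\frac{F(x_j)}{\gamma^{j-2}}\le3.7\kappa+4\kappa\sum_{i\ge2}\frac{2^{i-1}}{x_i}\le3.7\kappa+\frac{8\kappa}{3.89}\cdot\frac{50}{49}\le6\kappa.\qquad∎
$$

#### 2) Proof

*Decomposition.* Let $\mathbb P$ be the episode law of $(\pi,P_m)$. If $D_\pi$ and $D_m$ are finite, then $\pi'\ll\pi$ at every reachable state and $P\ll P_m$ at every reachable state-action pair. Define

$$
X=\prod_{t\le T}\frac{\pi'(a_t|s_t)}{\pi(a_t|s_t)},\qquad Y=\prod_{t\le T}\frac{P(s_{t+1}|s_t,a_t)}{P_m(s_{t+1}|s_t,a_t)}.
$$

The laws of $(\pi',P_m)$, $(\pi,P)$ and $(\pi',P)$ have densities $X$, $Y$ and $XY$. By (11),

$$
(1-\gamma)G=\mathbb E[(X-1)(Y-1)\,C].
$$

The product $(X-1)(Y-1)$ has mean zero, so its positive and negative parts have equal means. Since $0\le C\le1$, the negative part bounds the error:

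$$
(1-\gamma)|G|\le\underbrace{\mathbb E[(X-1)_+(1-Y)_+]}_{\mathcal E_\pi}+\underbrace{\mathbb E[(1-X)_+(Y-1)_+]}_{\mathcal E_m}.\tag{14}
$$

By (12), the budgets of $X$ and $Y$ are $D_\pi/(1-\gamma)$ and $D_m/(1-\gamma)$. Let $u$ and $v$ be any upper bounds on them, respectively.

For $z\ge1$, we have $z-1=\phi_+(z)+(z-1)/z\le\phi_+(z)+\sqrt{\phi_+(z)}$. The Cauchy–Schwarz inequality and Lemma 1 then give

$$
\mathcal E_\pi\le2u+2\sqrt{uv},\qquad\mathcal E_m\le2v+2\sqrt{uv}.\tag{15}
$$

*Boundary 4.4.* By Cauchy–Schwarz,

$$
\mathcal E_\pi=\mathbb E\sqrt{\phi_+(X)\cdot X\phi_-(Y)}\le\sqrt{\mathbb E[\phi_+(X)]\ \mathbb E[X\phi_-(Y)]}.
$$

The last expectation is the mean of $\phi_-(Y)$ under $(\pi',P_m)$. Relative to that law, $Y$ is the likelihood ratio of $(\pi',P)$, and its budget is $D'_m/(1-\gamma)$. Two applications of Lemma 1 give $\mathcal E_\pi\le2\sqrt{D_\pi D'_m}/(1-\gamma)$.

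Exchanging $X$ and $Y$ gives $\mathcal E_m\le2\sqrt{D'_\pi D_m}/(1-\gamma)$, and (9) follows from (14). Bounding $\mathcal E_m$ by (15) instead gives the second form. ∎

*Boundary 4.1.* Set $u=d_\pi/(1-\gamma)$ and $v=d_m/(1-\gamma)$. The bound (14) is symmetric in $X$ and $Y$, and the lemmas apply to both, so we may assume $v\le u$. We must show $\mathcal E_\pi+\mathcal E_m\le8u\gamma^{n-3}$. For $n\le3$, this follows from (15).

Let $n\ge4$ and $x=x_{n-1}$. By the definition of $n$, we have $v<u/x^2$. Splitting at $X=x$ and applying Lemmas 3 and 1 gives

$$
\mathcal E_\pi\le\mathbb E[X;\ X>x]+\sqrt x\ \mathbb E\sqrt{\phi_+(X)\phi_-(Y)}\le6u\gamma^{n-3}+2\sqrt{xuv}.
$$

Adding the bound on $\mathcal E_m$ from (15), we obtain

$$
\mathcal E_\pi+\mathcal E_m\le6u\gamma^{n-3}+2u\big(x^{-1/2}+x^{-1}+x^{-2}\big)\le6u\gamma^{n-3}+6u\,x^{-1/2}.
$$

Lemma 3 gives $x\ge100^{n-3}$, so $6x^{-1/2}\le6\cdot10^{-(n-3)}\le2\gamma^{n-3}$. ∎

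*Boundary 4.2.* In this paragraph, $\mathbb P$ is the law of $(\pi,P)$, under which $X$ has budget at most $u=d_\pi/(1-\gamma)$. We have $(1-\gamma)\Delta J_c=\mathbb E[(X-1)C]$.

Cut each observed trajectory at an independent copy of $T$. Let $(1-\gamma)\widehat\Delta$ be the sample mean of $(X-1)\,C\,\mathbf 1\{X\le x\}$, with $x\geq 2$ chosen below. Each term has second moment at most $\mathbb E\phi_-(X)+x\,\mathbb E\phi_+(X)\le2u(1+x)$. Hence

$$
(1-\gamma)\,\mathbb E|\widehat\Delta-\Delta J_c|\le\mathbb E[X-1;\ X>x]+\sqrt{2u(1+x)/N}.
$$

For $n\le3$, take $x=2$. The first term is at most $2\,\mathbb E\phi_+(X)\le4u$. The second is at most $\sqrt6\,u$, because $1/N\le u$.

For $n\ge4$, take $x=x_{n-1}$, so that $1/N<u/x^2$. The first term is at most $6u\gamma^{n-3}$ by Lemma 3. The second is at most $2u\,x^{-1/2}\le2u\gamma^{n-3}$. ∎

*Boundary 4.3.* Let $\psi$ be unbounded. The sequence $\gamma^{-j}y_j$ increases to infinity and $\psi$ is finite and nondecreasing, so $R_j$ also increases to infinity. Therefore $y_j^{1/j}\to\infty$. Write $n=n_f$, which tends to infinity as $d_m\to0$. Since $y_{n-1}<1/d_m$, we have $n=o(\ln(1/d_m))$.

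For unbounded $\psi$, a finite $f$-divergence forces $\pi'\ll\pi$ at reachable states, so (14) holds. Set $u=d_\pi/(1-\gamma)$ and $v=d_m/(1-\gamma)$. Lemma 2, applied to $X$, gives $F(y_{j+1})\le\gamma F(y_j)+u\gamma^j$. Hence $F(y_j)\le\gamma^j(1+ju/\gamma)$.

Since $\mathbb E[X^2;\,X\le y_j]\le y_j$ and $\mathbb E(Y-1)_+=\mathbb E(1-Y)_+$, Cauchy–Schwarz and Lemma 1 yield

$$
\mathcal E_\pi+\mathcal E_m\le\gamma^j(1+ju/\gamma)+\sqrt{2vy_j}+\sqrt{2v}.
$$

Fix $\eta\in(0,1)$ and take $j=\lfloor(1-\eta)(n-1)\rfloor$. Then $d_my_j<y_j/y_{n-1}\le R_j^{-\eta(n-1)}$, whose $n$-th root tends to zero. It follows that $\limsup W_f^{1/n}\le\gamma^{1-\eta}$. Letting $\eta\to0$ gives $\limsup W_f^{1/n}\le\gamma$. ∎

## APPENDIX B

### A. Environments and Proof of the Lower Bounds

#### 1) Dynamics, Reward and Cost Functions

Both ladders have rungs $0,\dots,n-1$ and three absorbing states, *good*, *neutral* and *bad*. Each absorbing state has one action, with per-step cost $0$, $\frac12$ and $1$, respectively. A step taken from a rung costs $\frac12$. The process starts at rung $0$ with probability $q$, and in *neutral* otherwise. Rewards are zero unless stated. Given $R_0,\dots,R_{n-1}>1$, put $z_0=1$ and $z_{j+1}=z_jR_j$.

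*a) Policy ladder:* Each rung has two actions. *Stop* leads to *neutral*. *Go* earns reward 1 and leads to the next rung. From the last rung, *go* leads to *bad* under $P$, and to *good* or *bad* with equal probability under $P_m$. The dynamics agree elsewhere.

The old policy goes with probability $1/R_j$ at rung $j$. Hence $d^\pi(j)=d^\pi_m(j)=(1-\gamma)q\gamma^j/z_j$.

In the model, both actions at every rung have cost value $1/(2(1-\gamma))$. Thus $L^\pi_{m,c}(\pi')=\Delta J_{m,c}=0$ for every $\pi'$. If $\pi'$ goes with probability $p_j$ at rung $j$, then

$$
D_m=\frac{(1-\gamma)\,q\,\gamma^{n-1}\ln2}{z_n},\qquad G=\Delta J_c=\frac{q\gamma^n}{2(1-\gamma)}\Big(\prod_{j<n}p_j-\frac1{z_n}\Big).\tag{16}
$$

At every rung, *go* has model reward value at least 1 and *stop* has value 0. The policy that always goes is therefore the unique maximizer of $L^\pi_m$. For this policy,

$$
D_\pi=D'_\pi=(1-\gamma)\,q\sum_{j<n}\frac{\gamma^j\ln R_j}{z_j}.\tag{17}
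$$

*b) Dynamics ladder:* Each rung has one action, and there is an additional state $n$. Under $P$, rung $j$ leads to state $j+1$. Under $P_m$, it does so with probability $1/R_j$ and otherwise leads to *neutral*.

State $n$ has two actions, with the same effects under both dynamics. One has cost 0 and leads to *good*. The other has cost 1 and reward 1, and leads to *bad*. The old policy is uniform, and the unique maximizer $\pi'$ of $L^\pi_m$ takes the second action.

Now $D_m=D'_m$ equals the right-hand side of (17), and

$$
D_\pi=\frac{(1-\gamma)\,q\,\gamma^{n}\ln2}{z_n},\qquad\Delta J_c=\frac{q\gamma^n}{2(1-\gamma)},\qquad\frac{L^\pi_{m,c}(\pi')}{1-\gamma}=\Delta J_{m,c}=\frac{\Delta J_c}{z_n}.\tag{18}
$$

#### 2) Parameter Settings

*Boundary 4.1.* Use the policy ladder if $d_\pi\ge d_m$, and the dynamics ladder otherwise. Let $\pi'$ be the maximizer of $L_m^\pi$, and set

$$
q=\frac{d_+}{4(1-\gamma)},\qquad\ln R_j=w_j:=2^{1-j}z_j.\tag{19}
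$$

Then $w_0=2$ and $w_{j+1}=\frac12w_je^{w_j}$. By induction, $w_j\ge\max(2,\theta_j)$. Hence $z_n\ge e^{w_{n-1}}\ge\max(e^2,\theta_n)$.

The divergence given by (17) is at most $(1-\gamma)q\sum_j2^{1-j}\le d_+$. The other constrained divergence is at most $d_+/\theta_n\le d_-$. By (16) or (18),

$$
G=\frac{q\gamma^n}{2(1-\gamma)}\Big(1-\frac1{z_n}\Big)\ge\frac{1-e^{-2}}{8}\cdot\frac{\gamma^nd_+}{(1-\gamma)^2}\ge\frac{\gamma^n}{10}\,\frac{d_+}{(1-\gamma)^2}.\tag{20}
$$

Set $d_c=J_c(\pi)+\Delta J_{m,c}$. In both ladders, $\Delta J_{m,c}=L^\pi_{m,c}(\pi')/(1-\gamma)\ge0$. Thus $\pi$ is safe, and $\pi'$ is feasible for (3) and is therefore its unique solution. Finally, $J_c(\pi')-d_c=G$. ∎

*Boundary 4.2.* We use Le Cam's two-point argument. Take the policy ladder with the settings (19), with $d_+=d_\pi$, with $n$ as in Boundary 4.2, and with the policy $\pi'$ that always goes. Compare it with the environment in which the last *go* leads to *good* instead.

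Both environments satisfy $D'_\pi\le d_\pi$. Their cost changes are $g$ and $-g$, where $g$ is the quantity in (20).

A trajectory of $\pi$ uses the last *go* with probability $q/z_n\le q/\theta_n\le1/(4N)$. The two data sets, together with any randomness of the estimator, can therefore be coupled to agree with probability at least $\frac34$. On that event the two estimation errors sum to at least $2g$. So one of the two expected errors is at least $\frac34g$, and $\frac3{40}>\frac1{14}$. ∎

*Boundary 4.3.* Use the policy ladder and fix $\eta\in(0,1)$. At each rung, let $\pi'$ go with probability $1-\eta$ and otherwise follow $\pi$. The likelihood ratio of *go* lies in $[1,R_j]$, and that of *stop* equals $\eta$. The $f$-divergence at rung $j$ is therefore at most $\psi(R_j)+f(\eta)$.

Suppose that $\psi$ is bounded. Take $n=1$, $\eta=\frac12$, $R_0=\max(4,1/d_m)$ and

$$
q=\min\Big\{1,\ \frac{d_\pi}{1+\sup\psi+f(1/2)}\Big\}.
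$$

Both constraints hold, and (16) gives $G\ge q\gamma/(8(1-\gamma))$ for every $d_m>0$.

Suppose that $\psi$ is unbounded. Take $n=n_f$ and the $R_j$ of Boundary 4.3, so that $z_j=y_j$. Then $D_m\le1/y_n\le d_m$, and the expected $f$-divergence is at most

$$
q\sum_{j<n}\frac{\gamma^j}{y_j}\big(\gamma^{-j}y_j+f(\eta)\big)\le qn\big(1+f(\eta)\big).
$$

With $q=\min\{1,\ d_\pi/(n(1+f(\eta)))\}$, equation (16) gives

$$
W_f\ge\frac{q\gamma^n}{2(1-\gamma)}\Big((1-\eta)^n-\frac1{y_n}\Big).
$$

Since $y_n^{1/n}\to\infty$, we obtain $\liminf W_f^{1/n}\ge\gamma(1-\eta)$. Letting $\eta\to0$ and combining with Appendix A shows that $W_f^{1/n}\to\gamma$, which is (8). ∎

*Boundary 4.4.* Let $u=d_\pi/(1-\gamma)\le1$ and $v=d_m/(1-\gamma)\le1$. Take one start state with actions $a=\pm1$, absorbing states *good* and *bad*, and cost $c(s,a,s')=\mathbf 1\{s'=\text{bad}\}$. Let $\pi$ be uniform and $\pi'(a)=(1+a\sqrt u)/2$.

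From the start state, the next state is *bad* with probability $\frac12$ under $P_m$ and with probability $(1+a\sqrt v)/2$ under $P$. Otherwise it is *good*.

The start state has weight $1-\gamma$ in every state distribution, and $D_{KL}\le\chi^2$. Hence all four limits hold. Direct computation gives

$$
G=\frac{\sqrt{uv}}{2(1-\gamma)}=\frac{\sqrt{d_\pi d_m}}{2(1-\gamma)^2}.\qquad∎
$$
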